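# Rounding with Memory for Combinatorial Semi-Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for combinatorial semi-bandits with knapsacks compute a fractional action in each round and round it at random, so the rounding errors grow as $\sqrt T$ over $T$ rounds. We ask how small the accumulated $\ell_1$ error can be when the rounding has memory. With $n$ atoms and actions of size at most $k\le n/2$, the answer for the worst action set is $\Theta(nk)$. For matroids, and for every action set that admits negatively correlated rounding, we achieve $O(n+k^2\log n)$. This is optimal for $k\le\sqrt{n/\log n}$. The guarantee is deterministic and holds at all times, even for adaptively chosen inputs.

## 1 Introduction

In *Combinatorial Semi-Bandits with Knapsacks* (SemiBwK), introduced by Sankararaman and Slivkins (2018), a learner repeatedly picks a feasible subset of $n$ atoms. Each chosen atom earns a reward and consumes limited resources. Their algorithm solves a linear program in round $t$, obtaining a point $x_t$ in the convex hull of the action set $\mathcal F$. A *randomized rounding scheme* (RRS) then turns $x_t$ into an action $S_t$. Their theorem assumes a negatively correlated RRS, which every matroid has, and bounds the total effect of rounding by $\tilde O(\sqrt{nT})$.

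An RRS starts afresh in each round, so its errors perform a random walk. However, the learner knows these errors exactly and could correct them later. How well can this be done? And does the assumption behind negative correlation still matter once the rounding is deterministic?

**Our contributions.** Identify actions with binary vectors. A rounding scheme has *drift* at most $D$ if it chooses each $S_t$ from $x_1,\dots,x_t$ so that, for every input sequence,
$$\Big\|\sum_{s\le t}(x_s-S_s)\Big\|_1\le D\qquad\text{for all }t. \tag{1}$$
Then rounding changes the total mean reward, and the total mean consumption of each resource, by at most $D$, whatever the unknown means are. Let $\mathrm{drift}(\mathcal F)$ be the infimum of achievable $D$, and let actions have at most $k$ atoms.

Our main result is that if $\mathcal F$ admits a negatively correlated RRS, then
$$\mathrm{drift}(\mathcal F)\le O\big(\min\{\,n+k^2\log n,\ n\sqrt k\,\}\big). \tag{2}$$
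Every loopless matroid has drift at least $n/2$. So for $k\le\sqrt{n/\log n}$ its drift is $\Theta(n)$, a constant per atom on average. In contrast, we give explicit downward-closed action sets with drift at least $nk/60$, matching a known upper bound of $2nk$. Thus the assumption behind negative correlation saves a factor of order $k$ in this range, and at least of order $\sqrt k$ beyond it.

**Challenges and techniques.** An error in direction $w$ cannot be corrected while the inputs stay on the face of the polytope that maximizes $w$, since no action has a larger $w$-value than these inputs. The scheme must then keep rounding without any restoring force. Therefore the set of permitted errors needs a large face in direction $w$, for all $w$ at once.

We build such a set by taking the lattice points of an $\ell_1$ ball and repeatedly deleting faces that are too small. A disjointness argument shows that some points survive. A fixed-point argument then reduces the online problem to a single rounding step, which we carry out with a lemma of Karingula and Lovett (2026).

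**Bounding drift using prior work.** Carathéodory's theorem gives drift $2nk$ for any action set. Arguments of this type appear in Bárány and Grinberg (1981) and, for scheduling, in Shah, Walton and Zhong (2014). We know of no better earlier bound for general matroids, and of no matching lower bound for general action sets.

**Related work.** The case $k=1$ is the online chairman assignment problem (Tijdeman, 1980; Coppersmith et al., 2011). Adler et al. (2005) prove, using invariant sets, that greedy rounding has bounded error on every polytope. For a *constant* input in a matroid polytope, error below $1$ per atom is achievable (Mendoza-Cadena et al., 2026), and constant error is achievable efficiently (Arndt, Moseley and Pruhs, 2026).

Cup games allow adaptive inputs and bound the error on one side. Backlog $O(\log n)$ is known for cardinality constraints (Kuszmaul, 2020) and for a matroid version (Im, Moseley and Zhou, 2021). As far as we know, the latter lets the player remove more than one unit from a chosen cup, and so does not control (1).

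**Discussion.** We leave open the exact order of the drift for matroids of rank above $\sqrt{n/\log n}$. We also do not give a polynomial-time scheme. Finally, memory does not improve the worst-case regret rate of SemiBwK, which is set by estimation error. It does improve the budget term when consumption is deterministic (Section 6).

## 2 Our model and preliminaries

The action set is $\mathcal F\subseteq\{0,1\}^n$, with $n\ge2$, and $P$ is its convex hull. We write $e_a$ for unit vectors and $x(Z)=\sum_{a\in Z}x_a$. Sums of sets are Minkowski sums, and diameters are in $\ell_1$. For compact $X$, let $X_w$ be the set of maximizers of $w\cdot x$ over $X$. Note that $(X+Y)_w=X_w+Y_w$.

A nonempty compact set $E\subset\mathbb R^n$ is *invariant* if for every $y\in E+P$ there is $S\in\mathcal F$ with $y-S\in E$.

**Negative correlation.** An RRS maps each $x\in P$ to a random $Y\in\mathcal F$ with mean $x$. The only consequence of negative correlation that we use is $\mathbb E[Y_aY_b]\le x_ax_b$ for $a\ne b$. The next lemma is a form of a characterization by Chekuri, Vondrák and Zenklusen (2011); see Appendix A.

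**Lemma 2.1.** *If $\mathcal F$ admits a negatively correlated RRS, then $\mathcal F$ is the projection onto $[n]$ of the bases of a rank-$k$ matroid on $n+k$ atoms.*

**Matroid constraints.** We use the following standard facts about the base polytope of a rank-$k$ matroid (see Schrijver, 2003).

- Each face $F$ is the base polytope of a rank-$k$ matroid on the same atoms. We denote its rank function by $r_F$. Every $x\in F$ satisfies $x(Z)\le r_F(Z)$.
- The face $F$ is the product of the base polytopes $F_U$ of the connected components $U$ of this matroid, which we call the *components of $F$*. In particular, $x(U)=r_F(U)$ on $F$.
- Distinct atoms $a,b$ lie in the same component if and only if two vertices of $F$ differ by $e_a-e_b$.

Consequently, if $F\subseteq F'$, then $r_F\le r_{F'}$ and each component of $F$ lies in a component of $F'$.

A *cocircuit* is the complement of a flat of rank $k-1$. A set contains a base if and only if it meets every cocircuit. The following count uses the contraction argument of Karger (1998); see Appendix A.

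**Lemma 2.2.** *Let $x$ lie in a base polytope. Every cocircuit $Z$ has $x(Z)\ge1$. For each integer $h\ge1$, at most $n^{2h}$ cocircuits have $x(Z)\le h$.*

**Shift distance.** Let $\pi$ be a finitely supported distribution on a Euclidean space, with mean $\bar\pi$. Let $\Delta(\pi,u)$ be the total variation distance between $\pi$ and its translate by $u$. It is even and subadditive in $u$, and convex in $\pi$. Adding an independent random vector does not increase it.

We use the following step from a simplification of the proof of the Komlós conjecture by Guo, Fang and Lu (2026).

**Theorem 2.3** (Karingula and Lovett, 2026, Lemma 1.4). *If $\Delta(\pi,u_p)\le\frac13$ for $p=1,\dots,m$, then there are signs $\sigma_p\in\{-1,1\}$ such that $\bar\pi+\frac16\sum_p\sigma_pu_p$ lies in the convex hull of the support of $\pi$.*

## 3 Main algorithm

The algorithm keeps the accumulated error inside a translate of an invariant set.

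> **Algorithm 1: Rounding with memory**
>
> **Input:** an invariant set $E$ and a point $y_0\in E$.
>
> For $t=1,2,\dots$:
> 1. Receive $x_t\in P$.
> 2. Play any $S_t\in\mathcal F$ such that $y_t:=y_{t-1}+x_t-S_t$ lies in $E$.

The error after round $t$ is $y_t-y_0$, so the drift is at most the diameter of $E$.

**Theorem 3.1.** *Suppose $\mathcal F$ admits a negatively correlated RRS, and each action has at most $k$ atoms. Then there is an invariant polytope of diameter $O(\min\{n+k^2\log n,\ n\sqrt k\})$. With this polytope, Algorithm 1 achieves (2).*

**Corollary 3.2.** *If $\mathcal F$ consists of the independent sets of a loopless matroid of rank $k\le\sqrt{n/\log n}$, then $\mathrm{drift}(\mathcal F)=\Theta(n)$.*

*Proof.* Matroids admit a negatively correlated RRS (Chekuri, Vondrák and Zenklusen, 2010). For the lower bound, the inputs $\frac12e_1,\dots,\frac12e_n$ leave an error of at least $\frac12$ on every atom. ∎

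The assumption in Theorem 3.1 cannot be dropped.

**Theorem 3.3.** *Every action set with actions of size at most $k$ has drift at most $2nk$. For all $1\le k\le n/2$, some downward-closed action set of this kind has drift at least $nk/60$.*

**Running time of the algorithm.** Our construction of $E$ examines exponentially many lattice points, and step 2 is a search over $\mathcal F$. Theorem 3.1 concerns what is achievable, not what is efficiently computable.

## 4 Proof of Theorem 3.1

A projection of an invariant set is invariant for the projected action set, and has no larger diameter. By Lemma 2.1, at the cost of doubling $n$, we may therefore assume that $\mathcal F$ consists of the bases of a rank-$k$ matroid.

**Proof overview.** First, we show that it suffices to find a suitable "center" in each face of $E$. Second, we construct a polytope in which every face carries a distribution that barely changes under the relevant exchanges of atoms. The means of these distributions serve as centers. Third, we show that such a distribution can absorb the error of one rounding step, up to a remainder that fits in a multiple of $P$.

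### 4.1 Reduction to faces

**Lemma 4.1.** *Let $R,Q\subset\mathbb R^n$ be polytopes. For each $w\in\mathbb R^n$ fix a point $z_w\in R_w$, using finitely many distinct points. Then every $y\in R+Q$ can be written as $y=z+q$, where*
$$q\in Q\qquad\text{and}\qquad z\in H(q):=\operatorname{conv}\{z_w:\ q\in Q_w\}.$$

*Proof.* Each $H(q)$ is a nonempty polytope. If $q'\in Q$ is close enough to $q$, then every face containing $q'$ contains $q$, so $H(q')\subseteq H(q)$.

Suppose $y-q\notin H(q)$ for all $q\in Q$. For each $q$, strict separation gives a vector $u_q$ with $u_q\cdot(y-q'-z)>0$ for all $q'$ in a neighborhood of $q$ and all $z\in H(q')$. A partition of unity yields a continuous map $u$ with
$$u(q)\cdot(y-q-z)>0\qquad\text{for all }q\in Q,\ z\in H(q).$$
By Brouwer's theorem, some $q$ equals the Euclidean projection of $q+u(q)$ onto $Q$. This means that $q\in Q_w$ for $w=u(q)$. Hence $z_w\in H(q)$, and $w\cdot y>w\cdot(z_w+q)$. The right side is the maximum of $w$ over $R+Q$, a contradiction. ∎

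This already gives the second bound of the theorem.

**Lemma 4.2.** *There is an invariant polytope of diameter $O(n\sqrt k)$.*

*Proof.* For $U\subseteq[n]$, let $\Pi_U$ be the sum of the segments $[e_a,e_b]$ over pairs $a<b$ in $U$. Put $s=\lceil n/\sqrt k\rceil$ and
$$E=sP+\tfrac4s\,\Pi_{[n]}.$$
Its diameter is at most $2ks+4n^2/s=O(n\sqrt k)$.

Fix $w$ and let $F=P_w$. Since $w$ is constant on each component $U$ of $F$, the face $E_w$ contains a translate of $\sum_U(sF_U+\frac4s\Pi_U)$. We claim that each summand contains a translate of $F_U-F_U$.

- If $|U|\le s$, then $\dim F_U\le s-1$. Any $m$-dimensional convex body $X$ with centroid at the origin satisfies $-X\subseteq mX$. So $sF_U$ suffices.
- If $|U|>s$, each $u\in F_U-F_U$ has coordinate sum zero and equals $\sum_{a<b}\frac{u_a-u_b}{|U|}(e_a-e_b)$, summed over pairs in $U$. The coefficients lie in $[-\frac2s,\frac2s]$, so $\frac4s\Pi_U$ suffices.

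Thus we can choose $z_w$, depending only on the pair $(E_w,P_w)$, with $z_w+P_w-P_w\subseteq E_w$.

Given $y\in E+P$, apply Lemma 4.1 to write $y=z+x$. Let $S$ be a vertex of the minimal face containing $x$. Then $z_w+x-S\in E$ whenever $x\in P_w$, so $y-S\in E$ by convexity. ∎

### 4.2 A polytope with smooth faces

For a face $F$ of $P$, call a finitely supported distribution $\pi$ *$F$-smooth* if $\Delta(\pi,e_a-e_b)\le\frac16$ whenever $a,b$ lie in the same component of $F$. This property is preserved under mixtures and under passing to a smaller face.

**Lemma 4.3.** *There is a polytope $K$ of diameter $O(n+k^2\log n)$ such that, for every $w$, the face $K_w$ supports a $P_w$-smooth distribution $\pi_w$. Only finitely many distinct distributions are used.*

*Proof.* Let $\eta=1/100$ and $L=\lceil\eta^{-1}\ln(4|\mathcal F|)\rceil=O(k\log n)$. Let $\nu$ be the probability measure on $\mathbb Z^n$ proportional to $e^{-\eta\|g\|_1}$.

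For each face $F$ fix a vertex $A_F$, its *anchor*. Let $X_F^t$ be the set of all sums of $t$ vectors of the form $S-A_F$, where $S$ is a vertex of $F$. Thus $\{0\}=X_F^0\subseteq X_F^1\subseteq\cdots$.

*Step 1: deleting small faces.* Start with $\mathcal G=\{g\in\mathbb Z^n:\|g\|_1\le200n\}$. Since $\mathbb E_\nu\|g\|_1=n/\sinh\eta\le100n$, we have $\nu(\mathcal G)\ge\frac12$. While $\mathcal G$ is nonempty and some $w$ satisfies
$$\nu\big(\mathcal G_w+X^L_{P_w}\big)>4|\mathcal F|\cdot\nu(\mathcal G_w), \tag{3}$$
delete $\mathcal G_w$ from $\mathcal G$. Call $\mathcal G_w+X^L_{P_w}$ the *shadow* of this deletion.

Two deletions whose faces $P_w$ have the same anchor $A$ have disjoint shadows. To see this, let the earlier one use direction $w$, and let $M$ be the maximum of $w$ over $\mathcal G$ at that time. Its shadow lies in the hyperplane $w\cdot g=M$. Every point that remains afterwards has $w\cdot g<M$. Also, $w\cdot(S-A)\le0$ for every $S\in\mathcal F$. So the later shadow lies strictly below this hyperplane.

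There are at most $|\mathcal F|$ anchors, so the measures of all shadows sum to at most $|\mathcal F|$. By (3), the deleted points have total measure at most $\frac14$. Hence the process ends with a nonempty $\mathcal G$ for which (3) fails for every $w$. Define
$$K=\operatorname{conv}\mathcal G+(L+20k)P.$$
Its diameter is at most $400n+2k(L+20k)$, as required.

*Step 2: exchanges at the anchor.* Fix $w$, and put $F=P_w$, $A=A_F$ and $W_t=\mathcal G_w+X_F^t$. Since $\nu(W_L)\le e^{\eta L}\nu(W_0)$, some $t<L$ has $\nu(W_{t+1})\le e^\eta\nu(W_t)$. Let $\pi$ be $\nu$ conditioned on $W_t$.

Suppose $A+u$ is a vertex of $F$, where $u=e_a-e_b$. Both $\pi$ and its translate by $u$ are supported on $W_{t+1}$, and both are pointwise at most $e^{2\eta}\nu/\nu(W_t)$. Their pointwise maximum has total mass $1+\Delta(\pi,u)$. Therefore
$$\Delta(\pi,u)\le e^{3\eta}-1<0.031. \tag{4}$$

*Step 3: all other exchanges.* In each component of $F$ that meets $A$, pick one atom of $A$ as the *root*. For each non-root $b\in A$, with root $\rho$, choose vertices $S_b,S_b'$ of $F$ with $S_b-S_b'=e_b-e_\rho$. Let
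$$V_b=\xi_bS_b+(20-\xi_b)S'_b,$$
where the $\xi_b$ are independent and uniform on $\{0,\dots,20\}$. For roots $b$, let $V_b=20A$.

Let $\pi_w$ be the law of $g+LA+\sum_{b\in A}V_b$, where $g\sim\pi$ is independent of the rest. It is supported on $\mathcal G_w+(L+20k)F\subseteq K_w$, and it can be chosen to depend only on $(\mathcal G_w,F)$. It satisfies (4), and also $\Delta(\pi_w,e_b-e_\rho)\le\frac1{21}$ for each $b\in A$ with root $\rho$.

Consider an atom $a$ in a component with at least two atoms, and let $\rho$ be the root of this component. Either $a\in A$, or $A+e_a-e_b$ is a vertex of $F$ for some $b\in A$ in the same component. In both cases
$$\Delta(\pi_w,e_a-e_\rho)\le0.031+\tfrac1{21}<\tfrac1{12}.$$
By subadditivity, $\pi_w$ is $F$-smooth. ∎

### 4.3 Rounding inside a face

The remainder of our rounding step will lie in the following relaxation of a face $F$:
$$F^+=\{u\ge0:\ u(U)=r_F(U)\text{ for all components }U,\quad u(Z)\le3r_F(Z)\text{ for all }Z\}.$$
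We have $F\subseteq F^+$, and $F\subseteq F'$ implies $F^+\subseteq(F')^+$.

**Lemma 4.4.** *There is an integer $c\ge2$, depending only on $n$, with $c=O(\log n)$ and the following property. Let $x\in F$, and let $\pi$ be an $F$-smooth distribution supported on $K$. Then some vertex $S$ of $F$ and some $u\in F^+$ satisfy*
$$\bar\pi+\tfrac16\big(cx-S-(c-1)u\big)\in K.$$

*Proof.* We round $cx$ to an integer vector one binary digit at a time, as in Lovász, Spencer and Vesztergombi (1986). We make sure that the result contains a base. Points with dyadic coordinates are dense in $F$, so by compactness we may assume $x\in2^{-J}\mathbb Z^n$.

We track two kinds of *tests* in the matroid of $F$: each flat $Z$ of positive rank, with weight $\omega=r_F(Z)$, and each cocircuit $Z$, with weight $\omega=x(Z)$. In both cases $\omega\ge1$ and $x(Z)\le\omega$. There are at most $n^h$ flats of rank $h$. Together with Lemma 2.2, this shows that at most $2n^{2h}$ tests have $\lceil\omega\rceil=h$.

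Starting from $q_J=cx$, we construct nonnegative vectors $q_j\in2^{-j}\mathbb Z^n$ for $j=J-1,\dots,0$. Each has the same component sums as $cx$, and for every test it satisfies
$$|q_j(Z)-cx(Z)|\le\frac{c\omega}5\sum_{i=j+1}^J2^{-i/2}<\frac{c\omega}2. \tag{5}$$

*One step.* Suppose $q_j$ is given, with $j\ge1$. The integer vector $2^jq_j$ has even component sums, so its odd coordinates can be paired within components. Let $d_1,\dots,d_m$ be the vectors $e_a-e_b$ of these pairs. By (5), at most $2^jq_j(Z)\le2^{j+1}c\omega$ pairs meet a given test $Z$.

Let $\mathcal C$ be the symmetric convex set of all $\xi\in\mathbb R^m$ such that
$$\Big|\sum_p\xi_p\,d_p(Z)\Big|\le\frac{2^{j/2}c\omega}{30}\qquad\text{for every test}.$$
Draw $\xi$ uniformly from $\{-6,\dots,6\}^m$. By Hoeffding's inequality, a given test fails with probability at most $2\exp(-c\omega/129600)$. Take $c=\lceil c_0\ln n\rceil$, with an absolute constant $c_0$ large enough that this is at most $n^{-10\lceil\omega\rceil}$. Then
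$$\Pr[\xi\notin\mathcal C]\le\sum_{h\ge1}2n^{-8h}<\tfrac1{25}.$$

Let $\pi'$ be the law of $\xi$ conditioned on $\mathcal C$. It has mean zero by symmetry, and $\Delta(\pi',e_p)\le\frac1{13}+\frac2{25}<\frac16$. Hence the product $\pi\otimes\pi'$ has shift distance at most $\frac13$ along each vector $(d_p,e_p)$. Theorem 2.3 gives signs $\sigma$ such that $v_j:=\sum_p\sigma_pd_p$ satisfies
$$\bar\pi+\tfrac16v_j\in K\qquad\text{and}\qquad\tfrac16\sigma\in\mathcal C.$$

Set $q_{j-1}=q_j-2^{-j}v_j$. This vector is nonnegative, lies in $2^{-(j-1)}\mathbb Z^n$, and has the same component sums. Its value on each test changes by at most $2^{-j/2}c\omega/5$, so (5) is maintained.

*The final vector.* We have $cx-q_0=\sum_{j=1}^J2^{-j}v_j$. Since $\bar\pi\in K$ and $K$ is convex, $\bar\pi+\frac16(cx-q_0)\in K$.

By (5), the integer vector $q_0$ has positive mass on every cocircuit. So $q_0\ge S$ for some vertex $S$ of $F$. Let $u=(q_0-S)/(c-1)$. It is nonnegative and has the required component sums; in particular, it vanishes on loops. On a flat of positive rank, (5) gives
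$$u(Z)\le\frac{3c}{2(c-1)}\,r_F(Z)\le3r_F(Z).$$
Every set lies in a flat of the same rank, so $u\in F^+$. ∎

Next we show that the remainder fits in a small multiple of the face.

**Lemma 4.5.** *For every face $F$ there is a point $p_F\in(4k-1)F$ with $p_F+F^+\subseteq4kF$.*

*Proof.* Fix a vertex $A$ of $F$ and roots as in Lemma 4.3. Write $\rho(b)$ for the root of the component of $b\in A$. Join an atom $a$ to $b\in A$ if $A+e_a-e_b$ is a vertex of $F$, allowing $a=b$. The neighbors $\Gamma(Z)$ of any set $Z$ span $Z$. Hence each $u\in F^+$ satisfies $u(Z)\le3|\Gamma(Z)|$.

By the fractional Hall theorem, there are numbers $u_{ab}\ge0$ on the joined pairs with $\sum_bu_{ab}=u_a$ and $\ell_b:=\sum_au_{ab}\le3$. Joined atoms share a component, so $\sum_{b\in A\cap U}(\ell_b-1)=0$ for each component $U$. Therefore
$$u=A+\sum_{a,b}u_{ab}(e_a-e_b)+\sum_{b\in A}(\ell_b-1)\big(e_b-e_{\rho(b)}\big).$$

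The first sum lies in $k(F-A)$, because $\sum_{a,b}u_{ab}=k$. In the second sum, $\ell_b-1\in[-1,2]$, and $e_b-e_{\rho(b)}$ is a difference of vertices of $F$. So each of its $k$ terms lies in a translate of $3F$ that does not depend on $u$.

Thus $p_F+F^+\subseteq4kF$ for some $p_F$. In particular $p_F+F\subseteq4kF$, and comparing support functions gives $p_F\in(4k-1)F$. ∎

### 4.4 Putting it all together

Let
$$E=6K+4k(c-1)P.$$
Its diameter is $O(n+k^2\log n)$. To prove invariance, write $E+P=R+Q$, where
$$R=6K+(c-1)(4k-1)P\qquad\text{and}\qquad Q=cP.$$
Use the centers $z_w=6\bar\pi_w+(c-1)p_{P_w}\in R_w$.

Fix $y\in E+P$. Lemma 4.1 gives $x\in P$ and a finite convex combination such that
$$y=\sum_w\lambda_wz_w+cx,$$
where $x\in P_w$ for each $w$ in the sum. The minimal face $F$ containing $x$ lies in each of these faces $P_w$. So the mixture $\pi=\sum_w\lambda_w\pi_w$ is $F$-smooth and supported on $K$. Take $S$ and $u$ from Lemma 4.4. Then
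$$y-S=6\Big[\bar\pi+\tfrac16\big(cx-S-(c-1)u\big)\Big]+(c-1)\sum_w\lambda_w\,(p_{P_w}+u).$$
The first term lies in $6K$. Since $u\in F^+\subseteq(P_w)^+$, Lemma 4.5 places the second term in $4k(c-1)P$. Hence $y-S\in E$. Together with Lemma 4.2, this proves Theorem 3.1. ∎

## 5 Proof of Theorem 3.3

**Upper bound.** The polytope $nP$ is invariant. Indeed, by Carathéodory's theorem any $y\in(n+1)P$ is a nonnegative combination of at most $n+1$ actions, with total weight $n+1$. Some action $S$ has weight at least $1$, and then $y-S\in nP$. The diameter of $nP$ is at most $2nk$.

**The hard action set.** Form $N=\lfloor n/(2k)\rfloor$ disjoint blocks. Each block has $k$ *items* and $k$ *tokens* $\tau_0,\dots,\tau_{k-1}$. An action lies within one block. It is either a set of items, or a token $\tau_s$ together with at most $s$ items. Leftover atoms are allowed as singletons. This family is downward-closed, and its actions have size at most $k$.

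Let $m=Nk\ge n/4$ be the number of items, and let $\phi$ be the projection onto the item coordinates.

Consider weight vectors $w$ of the following form. Token $\tau_s$ has weight $1+2+\dots+(k-s)$. In each block, the items have weights $1,\dots,k$ in some order. Leftover atoms have weight $0$. There are $(k!)^N$ such vectors, and they differ only on items.

The maximum weight of an action is $1+\dots+k$. In every block it is attained by $\tau_s$ with the $s$ heaviest items, for each $s$, and by the set of all items. The projections of these actions include $0$ and span $\mathbb R^m$. So $\phi(P_w)$ has nonempty interior.

**The volume argument.** Suppose a scheme has drift at most $D$. Let $E$ be the closure of the set of error vectors it can reach. Then $E$ lies in the $\ell_1$ ball of radius $D$. It is invariant: each reachable error has a response to each input, and this passes to limits because $\mathcal F$ is finite.

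First, each $\phi(E_w)$ has volume at least $1$. Take $y\in E_w$ and $x\in P_w$, and choose $S$ with $y+x-S\in E$. Since $w\cdot(x-S)\ge0$, this point is again in $E_w$. So $\phi(E_w)+\mathbb Z^m$ is closed under adding points of $\phi(P_w)$. A large multiple of $\phi(P_w)$ contains a unit cube, and hence $\phi(E_w)+\mathbb Z^m=\mathbb R^m$.

Second, for $w\ne w'$ the sets $\phi(E_w)$ and $\phi(E_{w'})$ overlap in volume zero. Suppose $y\in E_w$ and $y'\in E_{w'}$ have the same projection $z$. The inequalities $w\cdot y\ge w\cdot y'$ and $w'\cdot y'\ge w'\cdot y$ force the token coordinates of $y$ and $y'$ to have equal total weight. Hence
$$\phi(w-w')\cdot z=\max_{v\in E}w\cdot v-\max_{v\in E}w'\cdot v,$$
which confines $z$ to a fixed hyperplane.

The $\ell_1$ ball of radius $D$ in $\mathbb R^m$ has volume $(2D)^m/m!$. Thus $(2D)^m\ge m!\,(k!)^N$, and
$$D\ge\frac{mk}{2e^2}\ge\frac{nk}{60}.\qquad∎$$

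## 6 Applications and special cases

**Assortments with eligibility constraints.** Suppose $n$ products compete for $k$ display slots, and each product may appear in an arbitrary nonempty subset of the slots. The feasible assortments form a transversal matroid. If $n\ge k^2\log n$, the optimal drift is $\Theta(n)$ for every eligibility pattern.

**Spanning trees.** For a simple connected graph with $v$ vertices and $n$ edges, Theorem 3.1 gives drift $O(v^2\log v)$. On dense graphs this is $O(n\log n)$, whereas the Carathéodory bound has order $n^{3/2}$.

**Deterministic consumption.** Consider SemiBwK with horizon $T>n$ and budget $B$ for each resource. Rewards of atoms lie in $[0,1]$ and are i.i.d. across rounds, with mean vector $\mu$. Suppose the consumption of each resource $j$ is given by a fixed but unknown vector $C_j\in[0,1]^n$. Let $\mathrm{OPT}$ be the expected reward of the best policy that knows the instance.

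**Corollary 6.1.** *Suppose $\mathcal F$ is downward-closed, contains all singletons, and has a rounding scheme with drift at most $D$. If $B\ge n+D$, then a deterministic algorithm never exceeds a budget and has expected regret*
$$O\Big(\sqrt{nkT\log(nT)}+\mathrm{OPT}\cdot D/B+nD\Big).$$

In the setting of Corollary 3.2, the budget term is $O(\mathrm{OPT}\cdot n/B)$. The corresponding term in Sankararaman and Slivkins (2018), whose result also covers random consumption, is $\tilde O(\mathrm{OPT}\sqrt{n/B})$.

*Proof.* Play each singleton once, which reveals all $C_j$. Put $\alpha=\ln(2nT)$ and $\epsilon=(n+D)/B$. Let $N_t(a)$ count the plays of $a$ before round $t$. Let $\mu_t^+(a)$ be its empirical mean reward plus $\sqrt{\alpha/N_t(a)}$, capped at $1$.

In each round $t>n$, let $x_t$ maximize $\mu_t^+\cdot x$ over $x\in P$, subject to $C_j\cdot x\le(1-\epsilon)B/T$ for all $j$. Round $x_t$ with the given scheme. By (1), each resource is consumed at most $n+(1-\epsilon)B+D=B$ in total.

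By Hoeffding's inequality, with probability at least $1-1/(nT)$, all $a$ and $t>n$ satisfy
$$0\le\mu_t^+(a)-\mu(a)\le\beta_t(a):=\min\{1,\,2\sqrt{\alpha/N_t(a)}\}.$$
The linear program with means $\mu$ and budgets $B/T$ has value at least $\mathrm{OPT}/T$ (Sankararaman and Slivkins, 2018, Section 4.1). Scaling its solution by $1-\epsilon$ shows that, on this event, $\mu_t^+\cdot x_t\ge(1-\epsilon)\mathrm{OPT}/T$. Using (1) and $\mathrm{OPT}\le kT$, we get
$$\sum_{t>n}\mu\cdot S_t\ge(1-\epsilon)\,\mathrm{OPT}-nk-D-\sum_{t>n}\beta_t\cdot x_t.$$
Each $\beta_t(a)$ lies in $[0,1]$ and is nonincreasing in $t$. Summation by parts for each atom, followed by Cauchy–Schwarz, gives
$$\sum_{t>n}\beta_t\cdot x_t\le nD+\sum_{t>n}\beta_t\cdot S_t\le nD+4\sqrt{\alpha nkT}.$$
The failure event adds at most $1$ to the expected regret. The claim follows since $D\ge n/2$. ∎

## Appendix A: Proofs of lemmas in Preliminaries

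**Proof of Lemma 2.1.** Let $S,S'$ be adjacent vertices of $P$. An RRS must round their midpoint to each of them with probability $\frac12$. Two atoms in $S\setminus S'$ would then have $\mathbb E[Y_aY_b]=\frac12>\frac14$, and likewise for $S'\setminus S$. So each edge of $P$ adds an atom, deletes an atom, or swaps one atom for another.

Add $k$ dummy atoms. Consider all sets $S\cup I$ of size $k$, where $S\in\mathcal F$ and $I$ consists of dummies. We verify the base exchange axiom for two such sets $S\cup I$ and $S'\cup I'$, and an atom $b$ that lies only in the first.

The vector $S'-S$ is a positive combination of edge vectors at $S$. All of these are nonpositive on $S$ and nonnegative elsewhere, so there is no cancellation. Hence the edges used delete only atoms of $S\setminus S'$ and add only atoms of $S'\setminus S$.

Suppose $b$ is a dummy. If $I'\not\subseteq I$, replace $b$ by a dummy in $I'\setminus I$. Otherwise $|S'|>|S|$, so some edge used is a pure addition. Replace $b$ by the atom it adds.

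Suppose $b$ is not a dummy. Some edge used removes $b$. If it is a swap, we are done. Otherwise $S\setminus\{b\}\in\mathcal F$, and if $I'\not\subseteq I$ we replace $b$ by a dummy in $I'\setminus I$.

In the remaining case $|S'|\ge|S|$. Since a pure deletion is used, so is a pure addition, say of $a$. The actions $S\setminus\{b\}$ and $S\cup\{a\}$ are not adjacent. Therefore the face of $P$ that agrees with $S$ outside $\{a,b\}$ is a full square. It contains $(S\setminus\{b\})\cup\{a\}$, as required. ∎

**Proof of Lemma 2.2.** The complement of a flat of rank $k-j$ has $x$-mass at least $j$. Taking $j=1$ gives the first claim. There are at most $n^{k-1}$ cocircuits, so for the second claim we may assume $h<k$.

Grow an independent set $I$ from the empty set until $|I|=k-h$. In each step, add an atom outside the span of $I$, chosen with probability proportional to $x$. A fixed cocircuit of mass at most $h$ is avoided with probability at least
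$$\prod_{j=h+1}^k\Big(1-\frac hj\Big)=\binom kh^{-1}.$$
Each final $I$ lies in at most $n^{h-1}$ flats of rank $k-1$, so it avoids at most that many cocircuits. Hence the number of cocircuits of mass at most $h$ is at most $\binom kh n^{h-1}\le n^{2h}$. ∎
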